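# No Need to Turn Back: Learning Reversibility from One Unlabeled Trajectory When Undo Paths Are Uncongested

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that irreversible moves can be detected without labels or resets. We consider a finite Markov decision process (MDP) and a finite class $\mathcal H$ of candidate orders on states that contains the true reachability order. Our monitor has parameters $\Lambda$ and $\delta$. Whatever the agent does, it misses $O(\Lambda\log(\Lambda|\mathcal H|/\delta))$ irreversible transitions over an infinite life. Suppose further that the agent follows a stationary policy whose reversible transitions can be undone, at equilibrium, along loops of length $K$ and congestion $\kappa$. Then a value $\Lambda=O(K\kappa\log(1/m_{\min}))$, where $m_{\min}$ is the least equilibrium mass of such a transition, limits the expected number of alarms to $\delta$ plus $2\Lambda$ per irreversible transition. The earlier guarantee for self-supervised reversibility estimation degrades exponentially with $K$.

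When a linear potential in dimension $D$ witnesses irreversibility, $n$ independent unlabeled transitions give a shield that rejects every irreversible transition. It rejects an expected $O(D\kappa/n)$ fraction of any behavior that the data distribution can undo with congestion $\kappa$, and this rate is optimal. Lower bounds that hold instance by instance show that a dependence on congestion is unavoidable.

## 1 Introduction

We study whether an agent can learn what cannot be undone from its own experience. Grinsztajn et al. [1] proposed to train a classifier on the temporal order of observations, and to treat a confidently ordered transition as irreversible. They proved that an action that can be undone in $K$ steps has an empirical reversibility of at least $\rho^K/2$, where $\rho$ is the least action probability. This margin is exponentially small, while their own Sokoban example takes 17 moves to undo. It also concerns the ideal classifier, and does not bound the errors of a learner.

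The difficulty is that irreversibility is never observed. In a large environment reversibility is not observed either, since a random agent may never revisit a state. We get around this with transitivity. If an order on states wrongly declares a move irreversible, then every path that undoes the move contains a step that contradicts the order. The agent does not have to follow such a path. It only has to take one contradicting step, anywhere in the environment. We prove that this happens quickly when undo paths are short and do not crowd onto rare transitions.

Our contributions are the following:

1. We bound how long a false order can survive along a trajectory, in terms of the length and congestion of undo paths (Theorem 1).
2. Under the assumptions stated in the abstract, we give a monitor with boundedly many misses over an infinite life, whose expected number of alarms is proportional to the number of irreversible events (Theorem 2).
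3. We remove all misses for realizable classes of small eluder dimension, and obtain the optimal offline rate for realizable linear classes (Theorems 3 and 4).
4. We prove lower bounds in terms of congestion, for every data distribution and every irreducible policy (Theorem 5).

## 2 Related Work

**Reversibility from temporal order.** The closest work is [1]. Rahaman et al. [2] learn a scalar potential that grows with time, and Wang et al. [3] learn the largest quasimetric compatible with observed transitions. Both impose transitivity, as we do. We know of no earlier bound on the misses and false alarms of a label-free reversibility learner with function approximation.

**Safe exploration.** Existing approaches use resets [4], reversibility labels [5] or a mentor [6]. Shields [7] are usually computed from a given safety specification, including when the dynamics are learned [8]. Lindner et al. [9] obtain exact safety from the convex hull of safe demonstrations, with a sample bound that can be exponential in the dimension. Our data need not be safe.

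**Online learning.** The weight update in Algorithm 1 is the one that Chase and Mehalel [10] designed for apple tasting. There, each alarm reveals the label and the mistake bound grows as $\sqrt T$. Here no label is ever revealed, and the analysis is new. It borrows the idea of rounding weights online from [11]. Theorem 3 uses the pigeonhole argument of Russo and Van Roy [12]. Theorem 4 uses the classical leave-one-out argument for support vectors.

**Flows in Markov chains.** Congestion is a standard tool for mixing times [13]. Mathieu [14] proved heat kernel bounds for chains that decompose into short cycles. Theorem 1 combines such a path argument with an entropy computation. Our lower bounds use directed region growing [15, 16].

## 3 Reversibility

We consider a finite MDP with $N$ states, action set $A$ and kernel $P$. A *transition* is a triple $e=(s,a,s')$ with $P(s'\mid s,a)>0$, and $E$ is the set of transitions. In a sum over $e$, the letters $s$ and $s'$ denote its endpoints.

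A transition is *irreversible* if no path leads from $s'$ back to $s$. An action is irreversible in the sense of [1] exactly when all of its outcomes are. In deterministic environments the two notions coincide.

**Arrows of time.** Our hypotheses are orders, together with the transitions that they claim to be irreversible.

**Definition 1.** An *arrow* $h$ consists of a reflexive and transitive relation $\preceq_h$ on states and a set of *accused* triples. A transition *refutes* $h$ if $s\not\preceq_h s'$, or if it is accused and $s'\preceq_h s$. A class $\mathcal H$ is *realizable* if it contains an arrow that accuses every irreversible transition and that no transition refutes.

Any potential defines an arrow, which accuses the transitions that increase it. The reachability order, accusing its strict steps, makes a class realizable. An arrow says nothing about transition probabilities, values or how to undo a move.

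**Undo flows.** A *loop* is a directed cycle with a distinguished first transition. Closed walks are always shortened to loops by erasing cycles from the return path.

**Lemma 1.** *If $h$ accuses the first transition of a loop, then some transition of the loop refutes $h$.*

*Proof.* If none of the later transitions refutes $h$, transitivity gives $s'\preceq_h s$ for the first one, which therefore refutes $h$. ∎

**Definition 2.** Let $\mu$ and $\nu$ be measures on $E$. An *undo flow for $\mu$ in $\nu$*, with *congestion* $\kappa$, is a weighting $F\ge0$ of loops such that, for all $e$,
$$\sum_{c\text{ starts with }e}F(c)=\mu(e),\qquad \sum_{c\ni e}F(c)\le\kappa\,\nu(e).$$
It has *length* $K$ if its loops have at most $K$ transitions. For a probability $\nu$, the *deficit* $\Delta_\nu(\kappa)$ is the least value of $1-\mu(E)$ over all $\mu\le\nu$ that have such a flow.

**Policy-dependent undo cost.** Fix a stationary policy $\pi$. A transition is *internal* if $\pi$ can take it and its endpoints lie in the same communicating class of the chain induced by $\pi$. The *confined chain* stays in place whenever that chain would leave its class. Let $m(s)$ be its stationary law on each class. Set $m(e)=m(s)\pi(a\mid s)P(s'\mid s,a)$ on internal transitions and $m(e)=0$ elsewhere. Let $m_{\min}$ be the least positive $m(e)$.

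**Definition 3.** Let $E_0$ be a set of internal transitions. Suppose that the restriction of $m$ to $E_0$ has an undo flow in $m$ with length $K\ge1$ and congestion $\kappa\ge1$. We say that $\pi$ has *undo cost* $\Lambda$ if
$$\Lambda\ \ge\ 5K\kappa\,\big(1+\ln(1/m_{\min})\big).$$
Transitions outside $E_0$ are called *hard*.

All irreversible transitions are hard, and in the main case they are the only hard ones. The learner never sees $m$, $E_0$ or the flow. The agent need not start at equilibrium, nor ever reach it. Section 6.2 gives examples where $\Lambda$ is polynomial in $K$ and $\log N$.

## 4 Reversibility Estimation via Refutation

### 4.1 False Arrows Are Short-Lived

**Theorem 1.** *Let $\pi$ have undo cost $\Lambda$, and let $J$ be any set of arrows. Run $\pi$ from any state, up to and including the first transition that is hard or refutes a member of $J$. The expected number of transitions accused by some member of $J$ is at most $\Lambda$.*

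The proof is in Appendix A.1. Along any loop that starts with an accused transition, the agent's occupancy, measured relative to $m$, must either fall or feed a refuting transition. An entropy argument limits the total fall to a logarithmic amount. The bound does not depend on the size of $J$, which is essential below.

### 4.2 Learning from a Single Trajectory

A *monitor* decides whether to flag each transition, using that transition and the past. A *miss* is an unflagged irreversible transition. A *false alarm* is a flagged reversible one.

**Algorithm 1 (weighted monitor).** The parameters are $\Lambda\ge1$ and $\delta\in(0,1]$. Each $h\in\mathcal H$ starts alive, with weight $q_0(h)=\delta/(4\Lambda|\mathcal H|)$. At each transition $e_t$:

1. Compute the total weight $x_t$ of the living arrows that accuse $e_t$.
2. If $x_t\ge1$, flag $e_t$. Otherwise, multiply the weights of these arrows by $1+1/(4\Lambda)$.
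3. Kill the arrows that $e_t$ refutes.

We can now state our main result. Let $\mathrm{Flags}_T$ and $I_T$ count the flagged and the hard transitions among the first $T$.

**Theorem 2.** *Let $\mathcal H$ be finite.*

*(a) If $\mathcal H$ is realizable, then on every trajectory, of any length and from any agent, the number of misses is at most*
$$M:=1+5\Lambda\ln\frac{4\Lambda|\mathcal H|}{\delta}.$$

*(b) If the agent follows a policy with undo cost $\Lambda$, then from every initial state and for every $T$,*
$$\mathbb E[\mathrm{Flags}_T]\le\delta+2\Lambda\,\mathbb E[I_T].$$

*Part (b) also holds for an agent that switches adaptively between such policies, if each switch is added to $I_T$.*

The proof is in Appendix A.2. Time itself costs nothing in these bounds: misses are bounded over the whole life, and alarms are charged to hard transitions. Without realizability, the bound in (a) still applies to the transitions accused by any one arrow that is never refuted.

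## 5 Reversibility-Aware Control

A monitor can be consulted before acting if the next state can be predicted, or if accusations depend only on $(s,a)$. It then becomes a *shield*, which refuses flagged proposals and makes no update on them.

Under the assumptions of Theorem 2, this shield needs no pretraining and has two properties. No agent ever executes more than $M$ irreversible transitions. An agent with undo cost $\Lambda$ that makes no hard transition is never interrupted, with probability at least $1-\delta$.

**Removing all misses.** When one irreversible step is fatal, we use the *cautious monitor*. It flags a transition as soon as any living arrow accuses it, and it has no parameter.

Let $d$ be the length of the longest sequence of pairs $(e_i,h_i)\in E\times\mathcal H$ such that $h_i$ accuses $e_i$ but no earlier $e_j$. This is a one-sided eluder dimension.

Our main example is the *linear class*. Take features $f(s),g(e)\in\mathbb R^D$ and write $v(e)=f(s')-f(s)$. The arrow $(\theta,\omega)$ orders states by $\theta\cdot f$ and accuses $e$ when $\omega\cdot g(e)\ne0$. Taking $g=v$ covers linear potentials, such as the number of spoiled cells in the Turf environment of [1]. If $g$ depends only on $(s,a)$, no model is needed to shield.

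**Theorem 3.** *If $\mathcal H$ is realizable, the cautious monitor has no misses. If $\mathcal H$ is finite and the agent follows a policy with undo cost $\Lambda$, then*
$$\mathbb E[\mathrm{Flags}_T]\le 1+2\Lambda\,\mathbb E[I_T]+d\,\big(1+5\Lambda\ln(4\Lambda|\mathcal H|)\big).$$
*For the linear class, the same bound holds with last term $O(\Lambda D^2\ln(\Lambda|E|))$.*

For the linear class the rule is explicit. Given observed transitions $e_i$, let $\mathcal C$ be the cone generated by the $v(e_i)$, and put
$$\mathcal L=\mathcal C\cap(-\mathcal C),\qquad U=\operatorname{span}\{g(e_i):v(e_i)\in\mathcal L\}.$$
The monitor flags $e$ exactly when $g(e)\notin U$, which linear programming decides in polynomial time. Appendix A.3 proves this and Theorem 3. The split of the sample by $\mathcal L$ is the one that governs logistic regression on non-separable data [17].

**Offline training.** With logged data, only the congestion in the data distribution matters. No equilibrium is involved, and irreversible events may be frequent.

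**Theorem 4.** *Draw $n$ independent transitions from any distribution $\nu$. Let $\hat B$ be the set that the linear cautious monitor flags after seeing them.*

*(a) If the linear class is realizable, $\hat B$ contains every irreversible transition of the MDP.*

*(b) If $\mu$ has an undo flow in $\nu$ with congestion $\kappa$, then*
$$\mathbb E\,\mu(\hat B)\le \frac{3D\kappa}{n+1}.$$

*(c) Let $\kappa\ge1$ and $n\ge\kappa D$. Consider any learner that, on every realizable instance, flags all irreversible transitions with probability at least $3/4$. On some realizable instance satisfying the hypothesis of (b), its flagged set has expected $\mu$-mass at least $D\kappa/(8n)$.*

The proof is in Appendix A.4. Part (a) covers unseen states, so the shield is safe for any agent and any horizon. If $\mu$ is the average transition law of an $H$-step policy, part (b) shows that this policy is interrupted with probability at most $3DH\kappa/(n+1)$.

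**Risky actions.** In a stochastic MDP, an action may have both reversible and irreversible outcomes. As in the control method of [1], we handle this by letting the transition-level estimate supervise an action-level one.

**Proposition 1.** *Let $\mathcal H$ be finite and realizable, and run Algorithm 1 on the executed transitions. Let $\mathcal B$ be a finite class of sets of state-action pairs. Suppose that each pair of some $B^*\in\mathcal B$ leads to an irreversible transition with probability at least $\gamma>0$. There is a rule that issues warnings before acting such that, for every agent:*

*(a) the number of warned actions among the first $T$ executed is at most $(6/\gamma)\,\mathrm{Flags}_T$;*

*(b) with probability at least $1-\delta$, at most $1+(4/\gamma)\big(M+\ln(2|\mathcal B|/\delta)\big)$ actions of $B^*$ are ever executed without a warning.*

The rule and the proof are in Appendix A.5. No Bellman completeness assumption is needed.

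## 6 Lower Bounds and Examples

### 6.1 Congestion Is Necessary

Let $L=20\ln^2(N+1)$. The following bounds hold even for a learner that knows that the environment is one of two given MDPs. In particular, they hold with a realizable class of two arrows.

**Theorem 5.** *Let $\mathcal M$ be any finite MDP.*

*(a) Let $\pi$ induce an irreducible chain, and let $\kappa>0$. There are an initial state and an MDP $\mathcal M'$ such that, over an infinite run of $\pi$, every monitor satisfies*
$$\mathbb E_{\mathcal M}[\text{false alarms}]+\mathbb E_{\mathcal M'}[\text{misses}]\ \ge\ \frac{\kappa\,\Delta_m(\kappa)}{L}-1.$$

*(b) Draw $n$ state-action pairs independently from any fixed law and observe their successors. Let $\nu$ be the resulting transition law in $\mathcal M$. There is an MDP $\mathcal M'$ with the following property. If a learner flags all irreversible transitions of $\mathcal M'$ with probability at least $3/4$, then in $\mathcal M$, with probability at least $1/2$, it flags a $\nu$-mass of at least $\Delta_\nu(4Ln)-1/(4n)$.*

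The proof is in Appendix A.6.

Suppose that both expectations in (a) are at most $X$, for every $\mathcal M'$ and initial state. Then all but $\varepsilon$ of the equilibrium mass can be undone with congestion $\kappa=L(2X+1)/\varepsilon$. Discarding loops longer than $\kappa/\varepsilon$ loses at most another $\varepsilon$. So short, uncongested undo paths for most transitions are necessary for a polynomial guarantee.

Part (b) should be compared with Theorem 4, which gives $\mathbb E\,\nu(\hat B)\le\Delta_\nu(\kappa)+3D\kappa/(n+1)$ for every $\kappa$. The same deficit curve appears in both bounds.

### 6.2 Environments with Small Undo Cost

**Balanced moves.** Take a deterministic MDP in which each state has as many reversible transitions entering it as leaving it. Irreversible transitions are arbitrary. Under the uniform policy, $m$ is uniform on each class and $m_{\min}\ge1/(N|A|)$.

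Suppose that the reversible moves of each class come from $j$ permutations, each undone by a fixed word in them of length less than $K$. A loop through a given transition is determined by its first permutation and the position of that transition. Hence $\kappa\le jK$, and $\Lambda=O(jK^2\log(N|A|))$ suffices.

**Rapid mixing.** Suppose that the confined kernel $Q$ satisfies $Q^\tau(s,z)\ge m(z)/2$ within each class. To undo $(s,a,s')$, draw $z\sim m$ and follow $\tau$-step bridges of $Q$ from $s'$ to $z$ and from $z$ to $s$. Weighted by $m(e)$, each of the two bridges has a law bounded by twice that of a stationary path. Hence $K=2\tau+1$ and $\kappa=4\tau+1$ suffice.

### 6.3 Comparison with Precedence

Consider $H$-step episodes of any policy, with average transition law $\nu$. Let $n_w(s,s')$ be the expected number of pairs of times $t<t'\le t+w$ with $s_t=s$ and $s_{t'}=s'$. The windowed precedence of [1] is
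$$\psi_w(s',s)=\frac{n_w(s',s)}{n_w(s,s')+n_w(s',s)}.$$
Whatever it finds reversible has low congestion, and is therefore covered by Theorem 4.

**Proposition 2.** *The restriction of $\nu$ to transitions with $s\neq s'$ and $\psi_w(s',s)\ge\beta$ has an undo flow in $\nu$ with congestion $1+w^2/\beta$.*

*Proof.* The total mass of these transitions from $s$ to $s'$ is at most $n_w(s,s')/H\le n_w(s',s)/(\beta H)$. Close them with episode segments from $s'$ to $s$ of length at most $w$, in proportion to the segments' expected counts. Each segment receives at most $1/(\beta H)$ times its expected count, and each step lies in at most $w^2$ segments. ∎

**An exponential separation.** The converse fails. An agent moves one way around a ring of $k\ge2$ lamps, and action $a\in\{0,1\}$ says whether to toggle the current lamp. Action $a$ is undone by the word $0^{k-1}a\,0^{k-1}$. By Section 6.2, the uniform policy has undo cost $O(k^3)$ with no hard transition. Algorithm 1 therefore raises no alarm with probability at least $1-\delta$, for any finite class.

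However, returning from $s'$ to $s$ takes at least $k-1$ steps, and has probability at most $2^{-(k-1)}$ at any given lag. From a uniform start, this gives $\psi_w(s',s)\le4w2^{-k}$. For every polynomial window, the ideal precedence classifier confidently declares every transition irreversible.

**Candidate labels cannot replace candidate orders.** In the same example, the agent revisits a state within $T$ steps with probability at most $T^22^{-k}$. Now replace the position on the ring by a counter that never wraps during the run, so that every move is irreversible. Give random names to the states of both systems. Without a revisit, their trajectories have the same law. Knowing that all moves have the same label thus leaves that label undetermined for $2^{\Omega(k)}$ steps.

## 7 Conclusion

We showed that reversibility can be learned by refuting orders instead of waiting for returns. The cost is then set by the length and congestion of undo paths, and not by the probability of following one by chance. For realizable classes and policies of small undo cost, this gives guarantees over a single unlabeled life. For realizable linear classes, it also gives an exactly safe offline shield at the optimal rate.

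**Limitations and broader impact.** The undo cost can be exponential, and Theorem 2(b) is informative only when hard transitions occur at a rate below about $1/\Lambda$. Refusing actions changes the agent's dynamics, and we do not bound the interventions of the online shield after its first refusal. Algorithm 1 enumerates $\mathcal H$. We detect irreversible transitions and risky actions, but do not estimate the numerical degree of reversibility of [1]. A deployed shield protects only against the irreversibility that its class can express.

## A Mathematical Elements and Proofs

### A.1 Proof of Theorem 1

Fix the initial state $s_0$. All sets and sums below range over the internal transitions of its class. Let $B$ be the set of transitions of $E_0$ accused by some member of $J$. Let $V$ be the set of transitions that refute some member of $J$.

Before its first hard transition, the agent can be coupled to agree with the confined chain. Its last transition contributes at most $1\le\Lambda/5$ to the count. It therefore suffices to show that the confined chain makes, in expectation, at most $4\Lambda/5$ transitions in $B$ before its first transition in $V$.

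We may assume $B\ne\emptyset$. The loops of the undo flow use only internal transitions. By Lemma 1, each of them that starts in $B$ meets $V$. Hence $V\neq\emptyset$, and the time $\tau$ of the first transition in $V$ has finite mean. Define
$$u(s)=\frac{\mathbb E\,\#\{t\le\tau:s_t=s\}}{m(s)}.$$
Up to and including time $\tau$, a transition $e$ is used $m(e)u(s)$ times in expectation. In particular,
$$\sum_{e\in V}m(e)u(s)=1.\tag{1}$$

Put $b(e)=|\sqrt{u(s)}-\sqrt{u(s')}|$ for $e\notin V$, and $b(e)=\sqrt{u(s)}$ for $e\in V$. Let $\mathcal E=\sum_e m(e)b(e)^2$. Consider a path $e_1,\dots,e_j$ from a state $s$, whose last transition is its only one in $V$. The triangle and Cauchy–Schwarz inequalities give
$$u(s)\le j\sum_{i=1}^j b(e_i)^2.\tag{2}$$

**Step 1: accusations are bounded by $\mathcal E$.** Apply (2) to each loop that starts in $B$, stopped at its first transition in $V$. This gives
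$$\sum_{e\in B}m(e)u(s)\le K\sum_cF(c)\sum_{e\in c}b(e)^2\le K\kappa\,\mathcal E.\tag{3}$$

**Step 2: $\mathcal E$ is logarithmic.** For $x,y>0$, the inequality $\ln z\le z-1$ at $z=\sqrt{y/x}$ gives
$$(\sqrt x-\sqrt y)^2\le x\ln(x/y)+y-x.$$
This also holds for $x=0$, with the logarithmic term read as zero. If $e\notin V$ and $u(s)>0$, then $u(s')>0$. Using (1), we obtain
$$\mathcal E\le1+\sum_{e\notin V}m(e)u(s)\ln\frac{u(s)}{u(s')}+\sum_{e\notin V}m(e)\big(u(s')-u(s)\big).$$

By stationarity, $\sum_em(e)(u(s')-u(s))=0$, since the holding steps of the confined chain contribute nothing. The last sum therefore equals $\sum_{e\in V}m(e)(u(s)-u(s'))$, which is at most 1 by (1).

The middle sum telescopes along the trajectory:
$$\mathbb E\sum_{t<\tau}\ln\frac{u(s_t)}{u(s_{t+1})}=\ln u(s_0)+\mathbb E\ln\frac1{u(s_\tau)}.$$
The stopping transition equals $e\in V$ with probability $m(e)u(s)$. Hence $\mathbb E[1/u(s_\tau)]\le m(V)\le1$, and the last expectation is nonpositive by Jensen's inequality. We have shown that $\mathcal E\le2+\ln u(s_0)$.

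The class has at most $1/m_{\min}$ internal transitions. Applying (2) to a shortest path from $s_0$ into $V$ gives $u(s_0)\le\mathcal E/m_{\min}^2$. Since $\ln\mathcal E\le\mathcal E/2$, we conclude that
$$\mathcal E\le4\big(1+\ln(1/m_{\min})\big).$$
Together with (3), this gives the required bound $4\Lambda/5$. ∎

### A.2 Proof of Theorem 2

Write $\eta=1/(4\Lambda)$, and let $q_t(h)$ be the weight of $h$ just before step $t$.

**Part (a).** Consider the unflagged steps at which a given arrow $h$ is alive and accuses the transition. At the $k$-th such step,
$$q_0(h)(1+\eta)^{k-1}\le x_t<1.$$
Since $\ln(1+\eta)\ge1/(4\Lambda+1)\ge1/(5\Lambda)$, we obtain:

> $(\ast)$ While it is alive, any arrow accuses at most $M$ unflagged steps.

The arrow provided by realizability never dies and accuses every irreversible transition. This proves (a).

**Part (b).** For the analysis only, draw exponential variables $\xi_h$ of mean one, independent of each other and of the trajectory. Call $h$ *awake* at time $t$ if $q_t(h)\ge\xi_h$. Let $J_t$ be the set of arrows that are awake and alive before step $t$. Let $Y_t$ indicate that some member of $J_t$ accuses $e_t$. We bound $\mathbb E\sum_{t<T}Y_t$ in two ways.

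*Conditioning on the trajectory.* The weights are then fixed, so
$$\mathbb P(Y_t=1\mid\text{trajectory})=1-\exp(-x_t)\ge\tfrac12\min(1,x_t).$$
Let $X\le T$ be the sum of $x_t$ over unflagged steps $t<T$. Then
$$\mathbb E\sum_{t<T}Y_t\ge\tfrac12\,\mathbb E[\mathrm{Flags}_T+X].\tag{4}$$
The total weight at time $T$, including dead arrows, is $\delta/(4\Lambda)+\eta X$. The number $R$ of arrows awake at time $T$ thus satisfies
$$\mathbb E R\le\frac{\delta}{4\Lambda}+\eta\,\mathbb EX.\tag{5}$$

*Conditioning on the $\xi_h$.* The set $J_t$ is now determined by the steps before $t$. Start a new segment at time 0, whenever $J_t\ne J_{t-1}$, after each hard transition, and at each policy switch. Segments start at stopping times.

A segment ends no later than its first transition that is hard or refutes a member of its set $J$. By Theorem 1 and the strong Markov property, the conditional expected sum of $Y_t$ over a segment is at most $\Lambda$. The sum is zero if $J$ is empty.

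Weights never decrease, so each arrow joins $J_t$ at most once and leaves it at most once. Membership at time 0 counts as joining. Hence at most $2R+I_T$ segments with nonempty $J$ start before time $T$. Summing over segments and using (5),
$$\mathbb E\sum_{t<T}Y_t\le\Lambda\,\mathbb E[2R+I_T]\le\frac\delta2+\frac12\,\mathbb EX+\Lambda\,\mathbb EI_T.$$
Comparing with (4), the terms in $\mathbb EX$ cancel and (b) follows. ∎

### A.3 Proof of Theorem 3

The arrow provided by realizability never dies, so there are no misses.

To count flags, run Algorithm 1 alongside the cautious monitor, with $\delta=1$. Both have the same living arrows. Let $t_1<t_2<\cdots$ be the steps flagged by the cautious monitor only. For each $i$, choose an arrow $h_i$ that is alive at time $t_i$ and accuses $e_{t_i}$.

Say that $i$ conflicts with $j<i$ if $h_i$ accuses $e_{t_j}$. By $(\ast)$, each index conflicts with at most $\lfloor M\rfloor-1$ earlier ones. Greedy coloring therefore splits the indices into $\lfloor M\rfloor$ classes without conflicts. Each class has at most $d$ elements, by definition of $d$. Adding these $dM$ flags to the bound of Theorem 2(b) proves the general statement.

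**The linear class.** In a sequence defining $d$, each $\omega_i$ annihilates all earlier $g(e_j)$ but not $g(e_i)$. These vectors are thus linearly independent, and $d\le D$.

The behavior of $(\theta,\omega)$ on $E$ is determined by the signs of $\theta\cdot v(e)$ and $\omega\cdot g(e)$. A family of $k$ linear forms on $\mathbb R^D$ has at most $\sum_{i\le D}2^i\binom ki\le(2k+1)^D$ sign patterns. We may therefore replace the class by one with at most $(2|E|+1)^{2D}$ members, which gives the stated bound.

**The explicit rule.** Write $v_i=v(e_i)$. A living arrow has $\theta\cdot v_i\ge0$ for all $i$, so $\theta$ vanishes on $\mathcal L$. It therefore accuses no $e_i$ with $v_i\in\mathcal L$, and $\omega$ vanishes on $U$.

Conversely, if $v_i\notin\mathcal L$ then $-v_i\notin\mathcal C$. Farkas' lemma gives a vector that is nonnegative on $\mathcal C$ and positive on $v_i$. Summing and scaling these vectors shows that the system
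$$\theta\perp\mathcal L,\qquad\theta\cdot v_i\ge1\quad\text{for all }v_i\notin\mathcal L\tag{6}$$
is feasible. For any solution $\theta$ and any $\omega\perp U$, the arrow $(\theta,\omega)$ is alive. Hence $e$ is flagged exactly when $g(e)\notin U$. ∎

### A.4 Proof of Theorem 4

Part (a) holds because the arrow provided by realizability is never refuted.

**Part (b).** Let $\hat\theta$ be the solution of (6) with least norm, and put
$$G=\{e:\hat\theta\cdot v(e)>0\}\ \cup\ \{e:v(e)\in\mathcal L,\ g(e)\in U\}.$$
Every sample lies in $G$.

If a loop lies in $G$, the numbers $\hat\theta\cdot v(e)$ along it are nonnegative and sum to zero. They all vanish, so the loop lies in the second set and none of its transitions is flagged. Every loop that starts in $\hat B$ therefore leaves $G$, and
$$\mu(\hat B)\le\kappa\,\nu(E\setminus G).\tag{7}$$

We next show that any sample has a subset of at most $3D$ points that determines $G$. Let $r=\dim\mathcal L$, and choose the following points.

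- Since $\mathcal L$ is a face of $\mathcal C$, the $v_i$ that it contains span it positively. A minimal positive spanning set of an $r$-dimensional space has at most $2r$ elements [18]. Choose one.
- Choose at most $D$ points with $v_i\in\mathcal L$ whose vectors $g(e_i)$ span $U$.
- By the optimality conditions, $\hat\theta$ is a nonnegative combination of the projections on $\mathcal L^\perp$ of the $v_i$ active in (6). By Carathéodory's theorem, at most $D-r$ of them suffice. Choose these.

This selects at most $2D+r\le3D$ points. Deleting any other point leaves $\mathcal L$, $U$ and $\hat\theta$ unchanged.

Among $n+1$ points, at most $3D$ can therefore lie outside the set $G$ built from the other $n$. By exchangeability, $\mathbb E\,\nu(E\setminus G)\le3D/(n+1)$. With (7), this proves (b).

**Part (c).** Let $\mathcal M$ have states and actions $0,\dots,D$. For $j\ge1$, action $j$ leads from state $0$ to state $j$, and action $0$ leads back. All other actions stay in place. Let $f(0)=0$, let $f(j)$ be the $j$-th basis vector, and let $g=v$.

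Give $\nu$-mass $1/(4n)$ to each of the $2D$ moves, and the remaining mass to staying at $0$. Give $\mu$-mass $\kappa/(4n)$ to each outward move. The loops of length two have congestion $\kappa$.

Let $\mathcal M_j$ be obtained by making state $j$ absorbing. Its only irreversible transition is $0\to j$, and it is realizable with $\theta=\omega=f(j)$. With the same law of state-action pairs, the samples from $\mathcal M$ and $\mathcal M_j$ can be coupled to agree with probability at least $3/4$. In $\mathcal M$, the learner therefore flags $0\to j$ with probability at least $1/2$. Summing over $j$ proves (c). ∎

### A.5 Proof of Proposition 1

Give each $B\in\mathcal B$ the weight $r_0(B)=1/(2|\mathcal B|)$. At step $t$, let $X_t$ be the total weight of the sets that contain $(s_t,a_t)$, and warn if $X_t\ge1$. Put $\alpha_t=1/\max(1,X_t)$. After the step, let $y_t$ indicate a flag from Algorithm 1, and multiply the weights of these sets by
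$$(1+\alpha_ty_t)(1-\alpha_t\gamma/4).$$

**Part (a).** The total weight changes by at most $\min(1,X_t)(y_t-\gamma/4)$. It starts at $1/2$ and stays positive. Hence the number of warnings is at most $(4/\gamma)(1/2+\mathrm{Flags}_T)$. If there is no flag, the total weight stays at most $1/2$ and there is no warning. In both cases (a) holds.

**Part (b).** Let $z_t$ indicate that $e_t$ is irreversible, and let $k_t\le M$ count the misses before time $t$. Define
$$Z_t=\frac{2^{-k_t}}{r_t(B^*)}\prod_{j<t:\ (s_j,a_j)\in B^*}\Big(1-\frac{\alpha_j\gamma}4\Big)^{-1}.$$
Steps outside $B^*$ do not increase $Z_t$. At a step in $B^*$,
$$\frac{Z_{t+1}}{Z_t}=\frac{2^{-(z_t-y_t)_+}}{(1+\alpha_ty_t)(1-\alpha_t\gamma/4)^2}\le\frac1{(1+\alpha_tz_t)(1-\alpha_t\gamma/4)^2}.$$
Given the past and the action, the mean of $1/(1+\alpha_tz_t)$ is at most $1-\alpha_t\gamma/2\le(1-\alpha_t\gamma/4)^2$. So $Z_t$ is a nonnegative supermartingale. By Ville's inequality, it stays below $2|\mathcal B|/\delta$ with probability at least $1-\delta$.

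At the $k$-th unwarned step in $B^*$ we have $r_t(B^*)<1$, and the previous $k-1$ such steps had $\alpha_j=1$. Hence $Z_t\ge2^{-M}\exp((k-1)\gamma/4)$. Solving for $k$ proves (b). ∎

### A.6 Proof of Theorem 5

We begin with a flow-cut lemma. Its second step is a standard region-growing argument, included for completeness.

**Lemma 2.** *For every probability $\nu$ on $E$ and every $\kappa>0$, there is a set $C\subseteq E$ with $\nu(C)\le L/\kappa$ and the following property. The set $B$ of transitions that lie on no cycle of $E\setminus C$ has $\nu(B)\ge\Delta_\nu(\kappa)$.*

*Proof.* **Step 1: duality.** By linear programming duality, there are lengths $\ell(e)\ge0$ such that
$$1-\Delta_\nu(\kappa)=\sum_e\nu(e)\big(1-\lambda(e)\big)_++\kappa W,\qquad W=\sum_e\nu(e)\ell(e).$$
Here $\lambda(e)$ is the least $\ell$-length of a loop starting with $e$, and is infinite if there is none.

Put $r=\kappa W$. When $\lambda(e)\le r$, we have $1\le(1-\lambda(e))_++r$. Hence $\nu\{\lambda>r\}\ge\Delta_\nu(\kappa)$. It remains to find $C$ such that every transition on a cycle of $E\setminus C$ has $\lambda\le r$. If $W=0$, take $C=\{\ell>0\}$. We now assume $W>0$.

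**Step 2: region growing.** First put into $C$ all transitions with $\ell(e)>r/2$. Their mass is at most $2/\kappa$. We then split the state space recursively, measuring distances inside the current part.

Suppose that a part contains states $y,z$ with $\operatorname{dist}(y,z)>r/2$. The out-ball of $y$ and the in-ball of $z$, both of radius $r/4$, are disjoint. One of them has at most half of the states of the part. By symmetry, assume that it is the out-ball.

Let $S_t$ be the out-ball of radius $t$, and let $\partial_t$ be the set of transitions from $S_t$ to the rest of the part. Define
$$\operatorname{vol}(t)=\frac WN+\int_0^t\nu(\partial_{t'})\,dt'.$$
A transition belongs to $\partial_t$ for an interval of radii of length at most $\ell(e)$. Thus $W/N\le\operatorname{vol}(t)\le(N+1)W/N$. Integrating the derivative of $\ln\operatorname{vol}$ shows that some $t\le r/4$ satisfies
$$\nu(\partial_t)\le\frac{4\ln(N+1)}r\operatorname{vol}(t).$$
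Add $\partial_t$ to $C$, and recurse on $S_t$ and on the rest of the part.

Give each state the weight $W/N$ plus the sum of $\nu(e)\ell(e)$ over its incident transitions. These weights total at most $3W$, and $\operatorname{vol}(t)$ is at most the weight of $S_t$. A state lies in the chosen ball at most $\log_2N$ times, because its part halves each time. Therefore
$$\nu(C)\le\frac{2+12\ln(N+1)\log_2N}\kappa\le\frac L\kappa.$$

A cycle of $E\setminus C$ cannot meet both sides of a split. It thus lies in one final part, of diameter at most $r/2$. Each of its transitions has $\lambda\le r/2+r/2=r$. ∎

Given $C$, let $\mathcal M'$ be obtained from $\mathcal M$ by redirecting each $(s,a,s')\in C$ to $(s,a,s)$. Every transition of $B\setminus C$ is then an irreversible transition of $\mathcal M'$. Observations from the two MDPs can be coupled to agree until a transition of $C$ is drawn.

**Part (a).** Apply Lemma 2 with $\nu=m$. We may assume $\Delta_m(\kappa)>0$, which forces $m(C)>0$.

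Successive transitions form an irreducible Markov chain with stationary law $m$. Start it from a transition of $C$ drawn in proportion to $m$. By Kac's formula, the expected number of visits to $B\setminus C$ before the next visit to $C$ is
$$\frac{m(B\setminus C)}{m(C)}\ge\frac{\kappa\,\Delta_m(\kappa)}L-1.$$
Some initial state therefore achieves at least this expectation. Under the coupling, the monitor makes the same decision in both MDPs at each of these visits. A flag is a false alarm in $\mathcal M$, where every transition is reversible. The absence of a flag is a miss in $\mathcal M'$. This proves (a).

**Part (b).** Apply Lemma 2 with $\kappa=4Ln$, so that $\nu(C)\le1/(4n)$. The two samples agree with probability at least $3/4$. With probability at least $1/2$, the learner therefore flags all of $B\setminus C$ in $\mathcal M$. This set has $\nu$-mass at least $\Delta_\nu(4Ln)-1/(4n)$. ∎
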